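# Supervised Control Contraction Metrics: Full-Rate Transient Bounds for Arbitrarily Fast Estimates of Unmatched Parameters in a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trajectory tracking for nonlinear systems that are affine in $p$ unknown, possibly unmatched parameters from a compact convex set of diameter $D$. Each frozen model is assumed to have a control contraction metric with rate $\lambda$. The metrics lie between $I$ and $\chi^2I$ and satisfy the gradient condition of Gessow and Lopez with constant $\mu$. Using exact state measurements, a supervisory controller recovers the known-parameter tracking tube, at the same rate $\lambda$, up to a factor $C$. The parameter estimate may be any locally bounded measurable signal, the regressor may have any growth, and disturbances of unknown size are allowed. For fixed $p$ and $\chi$, the factor is at most polynomial in $\mu D$. If the true parameter avoids a thin boundary layer, a second tuning gives
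$$\log C=O\Big(p\log 2\chi+\sqrt{p\,\log 2\chi\,\log(2+\mu D)}\Big).$$
An example with parameters in a cube shows that no deterministic causal controller improves this order when $\mu\ge\chi$ and $\chi$ is large.

## I. Introduction

A planner that learns a model while executing a trajectory needs a tracking guarantee that survives model updates. With unmatched uncertainty, the certificate of stability generally depends on the model, so each update also changes the way the error is measured. Gessow and Lopez [1] handled this by bounding the parameter gradient of a control contraction metric (ccm) [2]. Their main theorem gives exponential input-to-state convergence (eISC) with respect to the estimation error. It assumes that this error is non-increasing, and its proof requires the speed limit $p\mu|\tfrac{d}{dt}\hat\theta|<\lambda$. Near the limit, the guaranteed rate vanishes and the gain diverges. Estimates that jump are excluded.

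Other approaches give different guarantees. Direct adaptation with parameter-dependent metrics yields asymptotic tracking in the absence of disturbances [3]. The tubes of [4] use one metric for all parameters. The discrete-time scheme of [5] has semiglobal or regional bounds on cumulative error. Convolution bounds like ours are known in discrete time for linear plants and regressors of bounded gain [6], [7]. Closest in architecture are supervisory control [8] and consistent model chasing [9], which bounds the number of control mistakes by selecting models that move little. The exact worst-case peak is known for a scalar linear plant [10]. We know of no earlier result that recovers the full contraction rate, with linear gain, in the nonlinear setting of [1].

This paper proves such a result and determines its cost. For a compact convex parameter set, Theorem 1 removes the speed limit, the monotonicity assumption, the robustness term in the metric inequality, and the cut-locus assumption of [1]. It loses none of the rate and admits disturbances. The cost is a constant factor in the tube, which is subpolynomial in $\mu D$ for parameters outside a boundary layer. Theorem 2 gives a lower bound for all deterministic causal controllers. On a cube, with $\mu\ge\chi$ and $\chi$ large, the two bounds on $\log C$ agree up to an absolute factor, jointly in $p$, $\chi$ and $\mu$.

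*Notation:* The Euclidean norm and its induced matrix norm are $|\cdot|$. The closed unit ball of $\mathbb R^p$ is $\mathbb B$. For a vector field $v$, we write $\partial_vM=\sum_i v_i\nabla_{x_i}M$. Logarithms are natural.

## II. Problem Formulation and Preliminaries

The plant is
$$\dot x=F_\theta(x,u)+w,\qquad F_\theta(x,u)=f(x)+\Delta(x)^\top\theta+B(x)u, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\theta\in\mathbb R^p$, and $f,\Delta,B$ are smooth. The columns of $B$ are $b_i$. No matching or growth condition is imposed. The desired trajectory is generated from the current estimate:
$$\dot x_d=F_{\hat\theta(t)}(x_d,u_d). \tag{2}$$

**Assumption 1.** The parameter $\theta$ is constant and lies in a known compact convex set $\Theta$ of diameter $D>0$.

**Assumption 2.** The signals $w,\hat\theta,u_d$ are measurable and locally bounded, and $x_d$ solves (2) on $[0,\infty)$. The controller measures $x,x_d,u_d$ exactly.

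All our bounds hold trajectory by trajectory, so they also apply when $\hat\theta$ and $u_d$ are computed online from $x$. Put
$$\tilde x=x-x_d,\qquad \tilde\theta=\hat\theta-\theta,\qquad \nu=|w|+|\Delta(x_d)^\top\tilde\theta|.$$

**Definition 1.** Fix $\lambda>0$. A controller started at time $0$ has *tube factor* $C$ on $\Theta'\subset\Theta$ if, for all $\theta\in\Theta'$, all $x(0)$, and all signals satisfying Assumption 2, the closed loop has a unique solution on $[0,\infty)$ and
$$|\tilde x(t)|\le C\Big(e^{-\lambda t}|\tilde x(0)|+\int_0^te^{-\lambda(t-s)}\nu(s)\,ds\Big). \tag{3}$$

When $w=0$ and $|\Delta(x_d(t))|\le\bar\Delta$, inequality (3) gives the eISC estimate
$$|\tilde x(t)|\le Ce^{-\lambda t}|\tilde x(0)|+\frac{C\bar\Delta}{\lambda}\sup_{s\le t}|\tilde\theta(s)|. \tag{4}$$
This covers every bounded reference, and every reference if $\Delta$ is bounded.

*Remark 1.* Inequality (3) involves the estimation error only through its effect along the reference. Thus $\tilde x\to0$ whenever $\nu\to0$, even if $\hat\theta$ does not converge.

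## III. Main Result

### A. Overview

We keep the geodesic feedback of [1], but evaluate it at a parameter $\vartheta$ chosen by a supervisor. The estimate $\hat\theta$ still generates the reference. The supervisor moves $\vartheta$ inside small cells of $\Theta$, where the metric changes little, and leaves a cell only when the data rule out all of it. We first analyze one sampling interval, then one cell, and then count cells.

### B. Supervised Control Contraction Metrics

Write $f_\vartheta=f+\Delta^\top\vartheta$ and $A_\vartheta=\nabla_xf_\vartheta$.

**Definition 2.** A metric $M_\vartheta(x)$, smooth in $(x,\vartheta)$, is a *$(\lambda,\chi,\mu)$-ccm family* if there is a continuous $Y_\vartheta(x)$ such that the following hold on $\mathbb R^n\times\Theta$. We have $I\preceq M_\vartheta\preceq\chi^2I$, and $W_\vartheta=M_\vartheta^{-1}$ satisfies
$$-\partial_{f_\vartheta}W_\vartheta+A_\vartheta W_\vartheta+W_\vartheta A_\vartheta^\top+BY_\vartheta+Y_\vartheta^\top B^\top\preceq-2\lambda W_\vartheta, \tag{C1}$$
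$$\partial_{b_i}W_\vartheta-(\nabla_xb_i)W_\vartheta-W_\vartheta(\nabla_xb_i)^\top=0,\quad i\le m, \tag{C2}$$
$$-\mu W_\vartheta\preceq\nabla_{\vartheta_i}W_\vartheta\preceq\mu W_\vartheta,\quad i\le p. \tag{C3}$$

Conditions (C2) and (C3) are those of [1]. The version of (C1) in [1] has an extra term $\Delta^\top\Delta/\alpha^2$ on the right. It is printed with a plus sign, but the Schur complement step of the proof there uses a minus sign. With that sign, every smooth adaptive robust ccm satisfies Definition 2 after rescaling. If $\theta$ is known, the standard ccm estimate is (3) with $C=\chi$.

Let $E_\vartheta(x,x_d)$ be the least value of $\int_0^1\gamma_s^\top M_\vartheta(\gamma)\gamma_s\,ds$ over paths with $\gamma(0)=x_d$ and $\gamma(1)=x$. The metric is complete, so a minimizing geodesic exists. Fix any rule for choosing one, and define
$$u_\gamma=\int_0^1Y_\vartheta(\gamma)M_\vartheta(\gamma)\gamma_s\,ds,\qquad \pi_i=M_\vartheta(\gamma(i))\gamma_s(i),\quad i=0,1.$$
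The next proposition collects facts that underlie [1], [2].

**Proposition 1.** *For $\vartheta,\vartheta'\in\Theta$ and $\bar u\in\mathbb R^m$,*
$$|\tilde x|^2\le E_\vartheta\le\chi^2|\tilde x|^2,\qquad |\pi_i|\le\chi\sqrt{E_\vartheta},\qquad E_{\vartheta'}\le e^{\mu\sqrt p\,|\vartheta'-\vartheta|}E_\vartheta, \tag{5}$$
$$\pi_1^\top F_\vartheta(x,\bar u+u_\gamma)-\pi_0^\top F_\vartheta(x_d,\bar u)\le-\lambda E_\vartheta. \tag{6}$$

*Proof.* The first two claims in (5) follow from the metric bounds and the constant speed $\gamma_s^\top M_\vartheta\gamma_s=E_\vartheta$. The third follows by integrating (C3) along the segment from $\vartheta$ to $\vartheta'$.

For (6), put $K=Y_\vartheta M_\vartheta$ and $V(s)=F_\vartheta(\gamma(s),\bar u+\int_0^sK\gamma_s)$. By the first variation formula, twice the left side of (6) equals
$$\int_0^1\big(\gamma_s^\top\partial_VM_\vartheta\,\gamma_s+2\gamma_s^\top M_\vartheta V_s\big)\,ds.$$
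The terms proportional to the input cancel by (C2). The remaining integrand is
$$\gamma_s^\top\big(\partial_{f_\vartheta}M_\vartheta+2M_\vartheta(A_\vartheta+BK)\big)\gamma_s.$$
Multiplying (C1) on both sides by $M_\vartheta$ shows that this is at most $-2\lambda E_\vartheta$. ∎

The controller has three design constants: an integer $N\ge1$, a ratio $\kappa\ge1$, and a radius
$$0<r\le\min\Big\{D,\frac1{5p^{3/2}\mu}\Big\}. \tag{7}$$
Set $Q=31p\kappa(2\chi)^N$ and $\Lambda=\log(3D/r)>1$. In terms of
$$\rho(t)=e^{\lambda t}|\tilde x(t)|,\qquad R(t)=\chi\Big(|\tilde x(0)|+\int_0^te^{\lambda s}\nu(s)\,ds\Big),$$
our goal is $\rho\le Q^2R$. The controller does not know $R$. It maintains a guess $L>0$, called the *level*.

**Rounds.** A round starts at a time $t_k$ with a parameter $\vartheta_k\in\Theta$. Compute $\gamma,\pi_0,\pi_1$ at $(x(t_k),x_d(t_k),\vartheta_k)$, hold them fixed, and apply
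$$u(t)=u_d(t)+u_\gamma. \tag{8}$$
Define
$$z_k(t)=\sqrt{L^2+e^{2\lambda t}E_{\vartheta_k}(x(t),x_d(t))},\qquad \xi_i=\frac{e^{2\lambda t_k}\pi_i}{z_k(t_k)}.$$
The controller records a scalar prediction error and its regressor:
$$\begin{aligned}
y_k(t)={}&\xi_1^\top\Big(x(t)-x(t_k)-\int_{t_k}^tF_{\vartheta_k}(x,u)\,ds\Big)\\
&-\xi_0^\top\Big(x_d(t)-x_d(t_k)-\int_{t_k}^tF_{\vartheta_k}(x_d,u_d)\,ds\Big),\\
G_k(t)={}&\int_{t_k}^t\big(\Delta(x)\xi_1-\Delta(x_d)\xi_0\big)\,ds.
\end{aligned}$$
The round ends at the first time $t_{k+1}>t_k$, if there is one, at which equality holds in either of
$$\max\{|y_k(t)|,\,r|G_k(t)|\}\le\kappa L, \tag{9}$$
$$z_k(t)\le z_k(t_k)+y_k(t)+L(e^{-\lambda t_k}-e^{-\lambda t}). \tag{10}$$
Writing $y_k,G_k$ for the final values, the round returns the convex loss
$$\ell_k(\vartheta)=|y_k-G_k^\top(\vartheta-\vartheta_k)|.$$
As in [16], sampling lets us use a feedback that may be discontinuous.

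**Proposition 2.** *Every round has positive length, and (9), (10) hold throughout it. Given $T,\bar x,L_0>0$, the rounds completed in $[0,T]$ with $|x|\le\bar x$ and $L\ge L_0$ have lengths bounded away from zero. Each completed round satisfies*
$$\ell_k(\theta)\le R(t_{k+1})-R(t_k). \tag{11}$$

*Proof.* Equations (1) and (2) give
$$y_k-G_k^\top(\theta-\vartheta_k)=\int_{t_k}^{t_{k+1}}\big(\xi_1^\top w-\xi_0^\top\Delta(x_d)^\top\tilde\theta\big)\,ds.$$
By (5), $|\xi_i|\le\chi e^{\lambda t_k}$. This proves (11).

Now let $\delta=t-t_k$. Under the stated bounds, $\gamma,\gamma_s,u,\dot x,\dot x_d$ are bounded, so all $O(\cdot)$ terms below are uniform in $k$. In particular, $y_k(t)$, $G_k(t)$ and $z_k(t_k)y_k(t)$ are $O(\delta)$.

Write $E(t)=E_{\vartheta_k}(x(t),x_d(t))$, $d_1=x(t)-x(t_k)$ and $d_0=x_d(t)-x_d(t_k)$. The path $\gamma(s)+sd_1+(1-s)d_0$ joins $x_d(t)$ to $x(t)$. Expanding its energy gives
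$$E(t)\le E(t_k)+2(\pi_1^\top d_1-\pi_0^\top d_0)+O(\delta^2). \tag{12}$$
In the integrals defining $y_k$, freezing the two states at time $t_k$ causes an error $O(\delta^2)$. Applying (6) with $\bar u=u_d(s)$ therefore gives
$$\pi_1^\top d_1-\pi_0^\top d_0\le e^{-2\lambda t_k}z_k(t_k)y_k(t)-\lambda\delta E(t_k)+O(\delta^2).$$
Insert this in (12), multiply by $e^{2\lambda t}$, and use $e^{2\lambda\delta}(1-2\lambda\delta)\le1$. The result is
$$z_k(t)^2\le z_k(t_k)^2+2z_k(t_k)y_k(t)+O(\delta^2).$$
Since $2z_k(t)z_k(t_k)\le z_k(t)^2+z_k(t_k)^2$ and $z_k(t_k)\ge L_0$,
$$z_k(t)\le z_k(t_k)+y_k(t)+O(\delta^2).$$
The last term of (10) is at least $L_0\lambda e^{-\lambda T}\delta$. Hence (9) and (10) are strict for all small $\delta>0$, uniformly in $k$. The same argument applies locally to any single round. ∎

**The supervisor.** For a convex function $J$ on $\mathbb R^p$ and a compact convex set $U$, let
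$$\operatorname{St}(J,U)=\mathbb E\,\operatorname*{arg\,min}_{\vartheta\in U}\big(J(\vartheta)-v^\top\vartheta\big),$$
where $v$ is uniform on $\Gamma\mathbb B$ and $\Gamma=\kappa L/r$. The minimizer is unique for almost every $v$, and its average lies in $U$. This is Sellke's functional Steiner point [11].

The supervisor repeats the following *phase*.

1. Set $J\equiv0$.
2. Repeat steps (a) and (b) $N$ times.
   - (a) Let $S=\{\vartheta\in\Theta:J(\vartheta)\le L\}$. If $S$ is empty, go to step 3. Otherwise, let $a$ be the point of $S$ nearest to the centroid of $S+\frac r2\mathbb B$. Open the *cell* $U=\Theta\cap(a+r\mathbb B)$.
   - (b) While $\min_UJ\le\kappa L$, run a round with $\vartheta_k=\operatorname{St}(J,U)$ and add $\ell_k$ to $J$.
3. Replace $L$ by $QL$.

Every phase opens a cell. Every cell runs a round, because $J(a)\le L$.

If $\tilde x(0)\ne0$, the first phase starts at once with $L=|\tilde x(0)|$. Otherwise there is a *start-up* period. Define
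$$\beta=\lambda+\max_{\vartheta\in\Theta}\frac{|F_\vartheta(x,u_d)-F_\vartheta(x_d,u_d)|}{|\tilde x|}$$
when $\tilde x\ne0$, and $\beta=0$ when $\tilde x=0$. Apply $u=u_d$ until $\int_0^t\beta\,ds=1$. If this happens, start the first phase with $L=\max_{s\le t}\rho(s)$, which is then positive.

The next proof adapts the movement estimate of [11] and the leader argument of [12].

**Proposition 3.** *If $\rho\le L$ when a phase begins, then $\rho\le QL$ throughout that phase.*

*Proof.* Fix a time in a cell $U$. Number the rounds already completed in this cell $0,\dots,\bar k-1$. Let $J_0,\dots,J_{\bar k}$ be the successive values of $J$, and put
$$\vartheta_k=\operatorname{St}(J_k,U),\qquad J_k^*(v)=\min_{\vartheta\in U}\big(J_k(\vartheta)-v^\top\vartheta\big).$$
The functions $J_k^*$ are nondecreasing in $k$. By (9) and $\operatorname{diam}U\le2r$, each $\ell_k$ is $\Gamma$-Lipschitz and is at most $3\kappa L$ on $U$. The test in step 2(b) thus gives $\min_UJ_{\bar k}\le4\kappa L$. Since $J_0\ge0$,
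$$J_{\bar k}^*(v)-J_0^*(v)\le4\kappa L+2r\Gamma=6\kappa L\qquad(|v|\le\Gamma). \tag{13}$$

The function $J_k^*$ is concave and Lipschitz. For almost every $v$, the minimizer defining it is $\vartheta_k(v)=-\nabla J_k^*(v)$. The divergence theorem gives
$$\vartheta_k=-\frac p\Gamma\,\mathbb E\big[J_k^*(\Gamma\omega)\,\omega\big],$$
where $\omega$ is uniform on the unit sphere. Monotonicity and (13) imply
$$\sum_{k<\bar k}|\vartheta_{k+1}-\vartheta_k|\le\frac p\Gamma\,6\kappa L=6pr. \tag{14}$$
Also, $J_{k+1}^*(v)\ge J_k^*(v)+\ell_k(\vartheta_{k+1}(v))$. Averaging and using Jensen's inequality gives $\sum_k\ell_k(\vartheta_{k+1})\le6\kappa L$. Therefore
$$\sum_{k<\bar k}|y_k|=\sum_{k<\bar k}\ell_k(\vartheta_k)\le6\kappa L+6pr\Gamma=6(p+1)\kappa L.$$

We now iterate (10) through the cell. If $\rho=\rho_0$ on entry, the initial value of $z$ is at most $L+\chi\rho_0$. The round in progress has $|y|\le\kappa L$. The last terms of (10) sum to at most $L$. By (5), (7) and (14), all parameter changes within the cell together multiply $z$ by at most $e^{3p^{3/2}\mu r}<2$. Thus
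$$\rho\le z\le2\big(\chi\rho_0+(6p+9)\kappa L\big)\le2\chi\rho_0+30p\kappa L.$$
So one cell multiplies $\rho+30p\kappa L$ by at most $2\chi$. The function $\rho$ is continuous and a phase has at most $N$ cells. Hence $\rho\le31p\kappa(2\chi)^NL$. ∎

It remains to ensure that the level is raised only when it was too small. Let $\Theta_r=\{\theta:\theta+r\mathbb B\subset\Theta\}$, and consider the tunings
$$N=\lceil3p\Lambda\rceil,\qquad\kappa=1, \tag{T1}$$
$$N=2p+\Big\lceil2\sqrt{p\Lambda/\log2\chi}\,\Big\rceil,\qquad\kappa=1+4Ne^{4p\Lambda/N}. \tag{T2}$$
Tuning (T2) tolerates a large error before leaving a cell, so each departure carries more information. This pays because $\kappa$ enters $Q$ only once, whereas each cell costs a factor $2\chi$.

We use Grünbaum's theorem [13]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Volumes of inflated sets are used similarly in [14]. The determinant count below is modeled on the eluder-dimension argument of [15].

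**Proposition 4.** *Use (T1) with $\theta\in\Theta$, or (T2) with $\theta\in\Theta_r$. If a phase of level $L$ ends at time $t$, then $R(t)>L$.*

*Proof.* Suppose that $R(t)\le L$. By (11), $J(\theta)\le L$ throughout the phase. So $S$ is never empty, and $N$ cells $U_1,\dots,U_N$ were opened and left. Let $a_j$ be the point defining $U_j$. Let $J^j$ be the value of $J$ on leaving $U_j$, with $J^0=0$. Then
$$J^j>\kappa L\ \text{ on }U_j,\qquad J^j(a_i)\le L\ \text{ for }i>j. \tag{15}$$

*Tuning (T1).* For $1\le j\le N+1$, put $S_j=\{\vartheta\in\Theta:J^{j-1}(\vartheta)\le L\}$ and $P_j=S_j+\frac r2\mathbb B$. These convex bodies are nested. For $j\le N$, the centroid of $P_j$ is within $r/2$ of $a_j$. If it belonged to $P_{j+1}$, then $S_{j+1}$ would meet $U_j$, contrary to (15). Separation and Grünbaum's theorem give
$$\operatorname{vol}P_{j+1}\le(1-1/e)\operatorname{vol}P_j.$$
But $P_1\subset\theta+(D+\frac r2)\mathbb B$ and $P_{N+1}\supset\theta+\frac r2\mathbb B$. Hence
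$$(1-1/e)^N\ge(1+2D/r)^{-p}\ge e^{-p\Lambda}.$$
This contradicts $N\ge3p\Lambda$, since $(1-1/e)^3<1/e$.

*Tuning (T2).* Define the seminorm $\|v\|_j=\sum_k|G_k^\top v|$, summing over the rounds of the first $j$ cells. The triangle inequality gives
$$\big|J^j(\vartheta)-\|\vartheta-\theta\|_j\big|\le J^j(\theta)\le L.$$
Put $v_j=a_j-\theta$. By (15), $\|\vartheta-\theta\|_j\ge(\kappa-1)L$ on $U_j$, and $\|v_i\|_j\le2L$ for $i>j$.

The seminorm is the support function of the compact convex set $\{\sum_k\alpha_kG_k:|\alpha_k|\le1\}$. By the minimax theorem, this set contains a vector $h_j$ with
$$h_j^\top(\vartheta-\theta)\ge(\kappa-1)L\ \text{ on }U_j,\qquad |h_j^\top v_i|\le2L\ \text{ for }i>j. \tag{16}$$
In particular, $h_j^\top v_j\ge(\kappa-1)L>0$. Since $\theta\in\Theta_r$, the point
$$\Big(1-\frac rD\Big)a_j+\frac rD\Big(\theta-r\frac{h_j}{|h_j|}\Big)$$
lies in $\Theta$ and is within $r$ of $a_j$. Applying (16) there yields $|h_j|\le(D/r^2)\,h_j^\top v_j$.

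Rescale $h_j$ so that $h_j^\top v_j=1$. With $\Xi=(D/r)^2$ and $\eta=2/(\kappa-1)$, we obtain
$$|h_j^\top v_i|\le\Xi\ \text{ for all }i,\qquad |h_j^\top v_i|\le\eta\ \text{ for }i>j.$$
Work in the span of the $v_i$, and project the $h_j$ onto it. Define the positive definite operators
$$\Sigma_{N+1}=\frac{\eta^2}{\Xi^2}\sum_{i=1}^Nv_iv_i^\top,\qquad\Sigma_j=\Sigma_{j+1}+v_jv_j^\top.$$
Then $h_j^\top\Sigma_{j+1}h_j\le2N\eta^2$. By the Cauchy–Schwarz inequality,
$$v_j^\top\Sigma_{j+1}^{-1}v_j\ge X:=\frac1{2N\eta^2}=2Ne^{8p\Lambda/N}.$$
Thus $\det\Sigma_j\ge(1+X)\det\Sigma_{j+1}$. On the other hand, $\Sigma_1=(1+2N\Xi^2X)\Sigma_{N+1}$. The span has dimension at most $p$, so
$$(1+X)^N\le(1+2N\Xi^2X)^p\le(2N\Xi^2)^p(1+X)^p.$$
Since $N\ge2p$, this implies $X^{N/2}\le(2N)^p(D/r)^{4p}$. But
$$X^{N/2}=(2N)^{N/2}(3D/r)^{4p},$$
which is larger. This is a contradiction. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, let a $(\lambda,\chi,\mu)$-ccm family exist, and choose $r$ by (7). The supervised control law (8) has tube factor $C=\chi Q^2$, at rate $\lambda$, in both of the following cases.*

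*(i) With tuning (T1), on all of $\Theta$. In this case*
$$\log C\le20\,p\,\log(2\chi)\,\log(3D/r).$$

*(ii) With tuning (T2), on $\Theta_r$. In this case*
$$\log C\le40\Big(p\log(2\chi)+\sqrt{p\,\log(2\chi)\,\log(3D/r)}\Big).$$

*In both cases, every bounded time interval contains finitely many rounds. If $w=0$ and $\Delta(x_d)$ is bounded, the eISC estimate (4) holds with no restriction on the speed or monotonicity of $\hat\theta$.*

*Proof.* During start-up and during each round, the closed loop is a Carathéodory equation that is locally Lipschitz in $x$. Concatenating the unique solutions gives a maximal interval $[0,T)$.

During start-up, $\dot\rho\le\beta\rho+e^{\lambda t}\nu$ almost everywhere. Grönwall's inequality gives $\rho\le eR\le QR$. With or without start-up, the first phase therefore begins with
$$\rho\le L\le QR.$$
Propositions 3 and 4 carry these two inequalities to the start of each later phase. Since $R$ is nondecreasing, Proposition 3 gives $\rho\le QL\le Q^2R$ throughout every phase. This proves (3) on $[0,T)$ with $C=\chi Q^2$.

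By this bound, $x$ is bounded on each bounded subinterval of $[0,T)$. The level never decreases, so Proposition 2 allows only finitely many rounds there. If $T$ were finite, the solution would thus extend to $T$ and beyond. Hence $T=\infty$.

Finally, put $a_\chi=\log2\chi\ge\log2$. Under (T1), $N\le4p\Lambda$ and $31p\le2^{5p}$. So $\log Q\le9p\Lambda a_\chi$, which proves (i). Under (T2), $\kappa\le5Ne^{4p\Lambda/N}$ and $155pN\le78N^2\le2^{5N}$. Therefore
$$\log Q\le6Na_\chi+\frac{4p\Lambda}N\le18pa_\chi+14\sqrt{p\Lambda a_\chi},$$
which proves (ii). ∎

The factor $C$ depends only on $p$, $\chi$ and $D/r$. In particular, it does not depend on the growth of $\Delta$, the initial error, or the disturbance. The largest admissible radius gives $D/r=\max\{1,5p^{3/2}\mu D\}$, and hence the orders stated in the abstract. A smaller $r$ thins the excluded boundary layer and enters (ii) only under the square root of a logarithm.

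There are trade-offs relative to [1]. We require $\Theta$ to be convex. Our gain in (4) involves $\bar\Delta$, where [1] states a gain in terms of $\alpha$. For an estimate that is already slow, the constants stated in [1] can be much smaller than $C$. Our controller also has memory, so (3) runs from the time at which it is started.

### C. Offline / Online Computation

For fixed $\lambda,\chi,\mu$, Definition 2 is convex in $(W_\vartheta,Y_\vartheta)$. Online, each round needs a geodesic, the $p+1$ signals $y_k,G_k$, and the current energy for the test (10). No derivative of $x$ or $\hat\theta$ is used. The tests in step 2 are convex programs. The centroid and the Steiner point are $p$-dimensional integrals. Theorem 1 assumes that these operations are exact, and we make no claim about their running time.

## IV. Illustrative Example

We now construct a system on which the order in Theorem 1(ii) cannot be improved. Here a *deterministic causal controller* is any rule that determines $u(t)$ from the histories of $x,x_d,u_d,\hat\theta$ up to time $t$ and gives unique closed-loop solutions. It may be tailored to the system.

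**Theorem 2.** *There are absolute constants $c,\chi_0>0$ with the following property. For all $p\ge1$ and $\mu\ge\chi\ge\chi_0$, there is a system (1) with $n=4$, $m=1$, $\Theta=[-1,1]^p$ and a $(1,\chi,\mu)$-ccm family, such that every deterministic causal controller with tube factor $C$ on $[-\frac12,\frac12]^p$ has*
$$\log C\ge c\Big(p\log\chi+\sqrt{p\log\chi\,\log\mu}\Big). \tag{17}$$
*The conclusion persists if (3) is replaced by*
$$|\tilde x(t)|\le C\big(|\tilde x(0)|+\sup|\tilde\theta|+\sup|w|\big),\qquad0\le t\le1.$$

The system passes through a sequence of stages. In each stage, the controller must commit to an action whose correct sign is one digit of one parameter. A small disturbance hides the later digits.

*Proof.* Let $g$ be the largest multiple of $8$ with $g^{56}\le\chi$. Choose $\chi_0$ so that $g\ge26^4$ and $\log g\ge\frac1{60}\log\chi$. Let $l\ge1$ be the largest integer with $g^{pl(l-1)}\le\sqrt\mu$, and put
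$$P=pl,\qquad H=g^P,\qquad\epsilon=g^{-3}.$$
Maximality of $l$ gives $2pl^2\log g\ge\frac12\log\mu$. Consequently
$$\log H\ge\max\Big\{p\log g,\ \tfrac12\sqrt{p\log g\,\log\mu}\Big\}. \tag{18}$$

*1) A time-varying linear system.* Divide $[0,1]$ into $P$ equal stages, indexed lexicographically by $(i,j)$ with $1\le i\le p$ and $1\le j\le l$. Divide each stage into seven equal steps. On each step, let $\psi$ increase smoothly from $0$ to $1$, be constant near the endpoints, and satisfy $\dot\psi\le14P$.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and let $\Omega=\mathbf e_2\mathbf e_1^\top-\mathbf e_1\mathbf e_2^\top$. Consider
$$\dot q=\mathcal A_\theta(t)q+\mathbf e_3u,\qquad\mathcal A_\theta=-2I+\dot\psi\,\mathcal X. \tag{19}$$
In stage $(i,j)$, put $\phi=2H^{j-1}\theta_i$ and choose $\mathcal X$ as follows.

| Step | $\mathcal X$ |
|---|---|
| 1 | $0$ |
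| 2 | $\frac\pi2(\mathbf e_2\mathbf e_3^\top-\mathbf e_3\mathbf e_2^\top)$ |
| 3 | $\phi\,\Omega$ |
| 4 | $\operatorname{diag}(0,\log\epsilon,0)$ |
| 5 | $(\phi+\frac\pi2)\,\Omega$ |
| 6 | $\operatorname{diag}(\log g,\log(g\epsilon),0)$ |
| 7 | $0$ |

The system is affine in $\theta$. During steps 3–6, the input does not affect $(q_1,q_2)$. Apart from the damping due to $-2I$, these steps multiply $(q_1,q_2)$ by
$$T_\phi=g\operatorname{diag}(1,\epsilon)\operatorname{Rot}(\phi+\tfrac\pi2)\operatorname{diag}(1,\epsilon)\operatorname{Rot}(\phi),$$
where $\operatorname{Rot}$ is planar rotation. Comparing with the same product for $\epsilon=0$ gives
$$|T_\phi|\le g,\qquad\left|T_\phi-g\begin{pmatrix}-\sin\phi\cos\phi&\sin^2\phi\\0&0\end{pmatrix}\right|\le2g\epsilon. \tag{20}$$

*2) A metric for every parameter.* Define
$$k(\phi)=\frac{\sin\phi\cos\phi}{\sin^2\phi+(2g)^{-2}},\qquad Z_0=\begin{pmatrix}1&0\\k(\phi)&\epsilon\end{pmatrix}.$$
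The denominator is at least $|\sin\phi|/g$ and at least $(2g)^{-2}$. It follows that
$$|k|\le g,\qquad|k'|\le6g^2,\qquad g\,|k\sin^2\phi-\sin\phi\cos\phi|\le\tfrac14.$$
By (20), the columns of $T_\phi Z_0$ have norms at most $\frac14+4g^2\epsilon$ and $g\epsilon$. Both are at most $\frac12$, so $|T_\phi Z_0|\le1$.

In steps 1–6 of each stage, let $W=ZZ^\top$. In step 1, take
$$Z=I+\psi\,\mathbf e_3\big(k(\phi)\mathbf e_1+(\epsilon-1)\mathbf e_3\big)^\top,\qquad Y=\mathbf e_3^\top\dot ZZ^\top.$$
In steps 2–6, continue with $\dot Z=\dot\psi\,\mathcal XZ$ and $Y=0$. After step 2, $W=\operatorname{diag}(Z_0Z_0^\top,1)$. After step 6, it equals
$$W_6=\operatorname{diag}(T_\phi Z_0Z_0^\top T_\phi^\top,1)\preceq I.$$
In step 7, take $W=(1-\psi)W_6+\psi I$ and $Y=0$. Outside $[0,1]$, set $\mathcal A_\theta=-2I$, $W=I$ and $Y=0$. These functions are smooth and satisfy
$$-\dot W+\mathcal A_\theta W+W\mathcal A_\theta^\top+\mathbf e_3Y+Y^\top\mathbf e_3^\top\preceq-4W. \tag{21}$$
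Indeed, equality holds except in step 7, where $\dot W\succeq0$.

In step 1, $|Z|\le2g$ and $|Z^{-1}|\le2g^4$. The product of the later factors has norm at most $g$, and its inverse has norm at most $g^5$. Only two of these factors depend on $\phi$, and both are rotations. Thus
$$|Z|\le g^3,\qquad|Z^{-1}|\le g^{10},\qquad|\partial Z/\partial\phi|\le6g^3+4g^2\le g^4.$$
At all times, therefore,
$$g^{-20}I\preceq W\preceq g^6I,\qquad|\nabla_{\theta_i}W|\le g^8H^{l-1}. \tag{22}$$
This gives (C3), because $g^{28}H^{l-1}\le\sqrt\chi\sqrt\mu\le\mu$.

*3) An autonomous realization.* Add a clock state $\tau$. Evaluate $\mathcal A_\theta,W,Y$ at time $\frac12\log(\tau_0/\tau)$, using their constant extensions for $\tau\le0$. Let $\bar q=e^{-2}\sqrt{pH}$. Take a smooth compactly supported $\zeta:\mathbb R^3\to[0,1]$ that equals $1$ for $|q|\le\bar q$. The plant, with state $x=(q,\tau)$ and before adding $w$, is
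$$\dot q=\zeta(q)\mathcal A_\theta q-(1-\zeta(q))\,d\,q+\mathbf e_3u,\qquad\dot\tau=-2\tau. \tag{23}$$
Choose the constant $d$ so large that $-\dot W-2dW\preceq-4W$ for all times and all $\theta\in\Theta$.

Use the dual metric $\operatorname{diag}(W,1)$ and the multiplier $(\zeta Y,0)$. Condition (C2) holds because the input field is constant and the metric does not depend on $q$. Combining (21) with the choice of $d$ gives (C1) with rate $2$, apart from two terms in the Jacobian:
$$(\mathcal A_\theta+dI)\,q\,\nabla\zeta^\top\qquad\text{and}\qquad-\frac{\zeta\,\dot{\mathcal A}_\theta\,q}{2\tau}.$$
The first can be made uniformly as small as we like by taking $\zeta$ to be a slowly varying function of $\log|q|$. The second vanishes unless $\tau\ge e^{-2}\tau_0$, so it can then be made uniformly small by taking $\tau_0$ large. By (22), condition (C1) therefore holds with $\lambda=1$. After rescaling, $I\preceq M\preceq g^{26}I\preceq\chi^2I$. So (23) has a $(1,\chi,\mu)$-ccm family.

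*4) The parameter and the disturbance.* Take $\hat\theta=0$, $u_d=0$ and $x_d=(0,\tau_0e^{-2t})$. Then (2) holds and $\Delta(x_d)=0$. Start at $q(0)=\sqrt p\,\mathbf e_1$ and $\tau(0)=\tau_0$, and leave the clock undisturbed. Either guarantee in the theorem implies
$$|q(t)|\le C\big(\tfrac32\sqrt p+\sup|w|\big),\qquad t\le1. \tag{24}$$
We stop the construction when $|q|$ first reaches $\bar q$. Until then, (23) agrees with (19).

For signs $\sigma_{ij}=\pm1$, let
$$\theta_i=\frac\pi8\sum_{j=1}^l\sigma_{ij}H^{1-j}\in\big[-\tfrac12,\tfrac12\big].$$
In stage $(i,j)$, define the truncated angle $\bar\phi=\frac\pi4\sum_{j'\le j}\sigma_{ij'}H^{j-j'}$. Since $8$ divides $H$,
$$\bar\phi\equiv\sigma_{ij}\frac\pi4\pmod{2\pi},\qquad|\phi-\bar\phi|\le\frac\pi{4(H-1)}\le\frac1H.$$
In steps 3 and 5, add the disturbance $w=\dot\psi(\bar\phi-\phi)\Omega q$ to the $q$-equation. At all other times, let $w=0$. The state then evolves as though $\phi$ were $\bar\phi$, and
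$$|w|\le14P\bar q/H. \tag{25}$$
This disturbance involves only $(q_1,q_2)$, which the input cannot affect in steps 3–6. It can therefore be prescribed as a function of time at the end of step 2.

We choose the signs one stage at a time. By induction and causality, the closed-loop history up to the end of step 2 of a stage does not depend on the sign of that stage or on any later sign. We may therefore choose $\sigma_{ij}$ so that, at that moment,
$$|q_2-\sigma_{ij}q_1|=|q_1|+|q_2|.$$
By (20), steps 3–6 then multiply $|q_1|$ by at least $g/2-2g\epsilon\ge\sqrt g$, apart from the common damping. In steps 1, 2 and 7, only that damping acts on $q_1$.

If all stages were completed, we would have
$$|q_1(1)|\ge e^{-2}g^{P/2}\sqrt p=\bar q.$$
So $|q|$ reaches $\bar q$ by time $1$. Fix any remaining signs arbitrarily, and set $w=0$ from then on. This yields one constant parameter and one admissible disturbance. By (24), (25) and $P\le\sqrt H$,
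$$1\le C\Big(\frac{3e^2}{2\sqrt H}+\frac{14P}H\Big)\le\frac{26\,C}{\sqrt H}.$$
Thus $C\ge H^{1/4}$, and (18) proves (17). ∎

For any system with $\Theta=[-1,1]^p$ and $\mu\ge\chi\ge\chi_0$, take $r=1/(5p^{3/2}\mu)$. Then $[-\frac12,\frac12]^p\subset\Theta_r$ and $\Lambda=\log(30p^2\mu)\le4p+\log\mu$. Let $C^*$ be the best tube factor on $[-\frac12,\frac12]^p$ attainable by deterministic causal control, in the worst case over systems with a $(1,\chi,\mu)$-ccm family. Theorems 1(ii) and 2 show that, up to absolute factors,
$$\log C^*\asymp p\log\chi+\sqrt{p\log\chi\,\log\mu}.$$
In particular, a tube factor that depends only on $p$ and $\chi$ is impossible in this class, even for $p=1$. The lower bound uses disturbances, and it concerns Definition 2, which omits the robustness term of [1].

## V. Conclusion

On a compact convex parameter set, the gradient condition of [1] suffices for tracking at the full contraction rate, however the estimate varies. Scheduling the metric by a supervisor replaces the speed limit with a constant factor in the tube. For interior parameters this factor is subpolynomial in $\mu D$, and its logarithm has the optimal order in the regime of Theorem 2. We do not know whether the subpolynomial bound extends to the boundary layer, where we proved only the polynomial one. Measurement noise and input constraints also remain to be treated.

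## VI. Appendix

Theorem 1 has a Lyapunov version in which the input may enter nonlinearly and with uncertain effect. Let $F_\theta(x,u)=F_0(x,u)+\Delta(x,u)^\top\theta$ be smooth, and put $\nu=|w|+|\Delta(x_d,u_d)^\top\tilde\theta|$.

**Definition 3.** A $C^2$ function $V_\vartheta(x,x_d)$ is a *$(\lambda,\chi,\mu)$-Lyapunov family* if there is a continuous feedback $\mathsf u_\vartheta(x,x_d,u_d)$ such that, for all $\vartheta\in\Theta$ and all $x,x_d,u_d$,
$$|\tilde x|^2\le V_\vartheta\le\chi^2|\tilde x|^2,\qquad|\nabla_xV_\vartheta|,\ |\nabla_{x_d}V_\vartheta|\le2\chi\sqrt{V_\vartheta},\qquad|\nabla_{\vartheta_i}V_\vartheta|\le\mu V_\vartheta,$$
$$\nabla_xV_\vartheta^\top F_\vartheta(x,\mathsf u_\vartheta)+\nabla_{x_d}V_\vartheta^\top F_\vartheta(x_d,u_d)\le-2\lambda V_\vartheta.$$

**Theorem 3.** *Under Assumptions 1 and 2, the tube factors and the finiteness of the number of rounds in Theorem 1 also hold for a Lyapunov family, with (8) replaced by $u(t)=\mathsf u_{\vartheta_k}(x(t_k),x_d(t_k),u_d(t))$.*

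*Proof.* Take $E_\vartheta=V_\vartheta$, $\pi_1=\frac12\nabla_xV_\vartheta$ and $\pi_0=-\frac12\nabla_{x_d}V_\vartheta$. Use $\Delta(x,u)$ and $\Delta(x_d,u_d)$ in $G_k$. Definition 3 gives (5), and it gives (6) with the new feedback. Taylor's theorem gives (12). The input is bounded when its arguments are bounded. The proofs of Propositions 2–4 and Theorem 1 use only these facts, local Lipschitz continuity of $F$, and its affine dependence on $\theta$. ∎
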